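\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Easy-to-Hard Guarantee \\ for Iterative Self-Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In iterative self-improvement, a language model is repeatedly fitted to those of its own answers that a verifier accepts.
Liu, Dong, Shen and Lei proved finite-sample reward guarantees for this procedure, and gave conditions under which an easy-to-hard curriculum has a better guarantee than a fixed mixture of tasks.
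We prove their theorem from first principles in about two pages.
One application of Markov's inequality, to a likelihood ratio that also counts the rejected samples, replaces the Hellinger analysis of maximum likelihood and the concentration bound for the number of accepted samples.
The rest follows from the convexity of one scalar function, with no invariant intervals and no implicit function theorem.
The proof keeps the original conditions and constants, and it lowers the failure probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

A large language model (LLM) can improve its reasoning by generating answers, discarding the incorrect ones, and fine-tuning on the remainder \citep{zelikman2022}.
\citet{liu2026} analyze $L$ rounds of this loop on $L$ tasks of increasing difficulty.
Their main theorem, in Section~5.2 of their paper, compares training on the tasks in order with training on their uniform mixture.
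Under a \emph{feasibility condition}, both schedules have reward lower bounds that increase from round to round.
Under a further \emph{improvement condition}, the curriculum ends with the larger bound.

The original proof passes through several stronger statements.
It shows that the fitted model is close in distribution to its target, that the number of accepted samples concentrates, and that the update maps have nested invariant intervals.
The theorem mentions none of these, which suggests two questions:

\begin{center}
\begin{tcolorbox}[width=0.85\textwidth]
\centering
\emph{Can one round be analyzed without estimating a distribution? \\
Can the two schedules be compared using convexity alone?}
\end{tcolorbox}
\end{center}

\paragraph{Our contributions.}
We answer both questions affirmatively.
\begin{itemize}
\item \textbf{One expectation controls a round.}
We give each rejected sample likelihood ratio $1$.
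The mean of the resulting ratio contains both the acceptance rate of the old model and the error rate of the new one.
Markov's inequality then gives the one-round bound directly, with no Hellinger distance, total variation distance or Hoeffding inequality (Section~\ref{sec:ISI}).
\item \textbf{Convexity compares the schedules.}
Feasibility makes the first steps go up, and monotonicity carries this to all later steps.
After a constant shift, the error recursion for the curriculum telescopes, and the improvement condition can be read off (Section~\ref{sec:E2H}).
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Guarantees for LLM self-improvement.}
\citet{huang2024} give sample complexity bounds for self-improvement over a finite model class, and \citet{fu2026} study self-rewarding through a scalar fixed-point iteration.
The only proof of the curriculum theorem that we know is that of \citet{liu2026}.
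Its statistical part cites a Hellinger bound for maximum likelihood, converts it to total variation, and combines it with Hoeffding's inequality.
Its monotonicity part conjugates the update maps to a normal form, locates their fixed points through a cubic, and orders them by implicit differentiation.
Its comparison part unrolls two error recursions and estimates a sum of products.

We replace the first two parts and shorten the third.
We keep three elementary ideas from that proof: setting aside questions with a low acceptance rate, transferring rewards between tasks as in \eqref{eq:transfer}, and bounding the errors to first order.
The last of these is built into the definition of the improvement condition.

\paragraph{Maximum likelihood on correct examples.}
It is known that realizable maximum likelihood over a finite class $\Pi$, given $N$ correct examples, has error $O(\log(|\Pi|/\delta)/N)$ with probability $1-\delta$.
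\citet[Lemma~5]{rittler2024} prove this through total variation between product measures.
\citet[Proposition~1]{joshi2025}, following \citet{foster2024}, prove it through Hellinger distance.
Markov's inequality for a power of the likelihood ratio, followed by a union bound, is the classical route to such Hellinger bounds \citep[see][]{zhang2006}, and it parallels the Occam argument of \citet{blumer1987}.
We claim neither the rate nor this device.
Our observation is that the plain ratio, taken over the \emph{unfiltered} sample, gives exactly the quantity that self-improvement requires.

\section{Problem Setup and Notation}\label{sec:prob}

\paragraph{Problem setup.}
We work in the setting of \citet{liu2026}.
A model $\theta$ answers a question $q$ with $a\sim\pi_\theta(\cdot\mid q)$.
The answer earns a reward $s(q,a)\in[0,1]$ and is \emph{accepted} if $s(q,a)\ge\tau$, where $\tau\in(0,1]$ is fixed.
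Write $\alpha(\theta,q)$ for the probability of acceptance, and $V_p(\theta)$ for the expected reward when $q\sim p$.
The \emph{filtered model} $\theta^+$ is given by
\[
\pi_{\theta^+}(a\mid q):=\frac{\pi_\theta(a\mid q)\,\mathbf 1\{s(q,a)\ge\tau\}}{\alpha(\theta,q)} .
\]

Fix a finite class $\Pi$ of models.
A \emph{round from $\theta$ on $p$} draws $n$ fresh independent pairs $(q_i,a_i)$ from $p(q)\pi_\theta(a\mid q)$ and returns any
\[
\theta'\in\operatorname*{arg\,max}_{\eta\in\Pi}\ \prod_{i:\ s(q_i,a_i)\ge\tau}\pi_\eta(a_i\mid q_i),
\]
where an empty product equals $1$.
As in the original analysis, every model $\theta$ from which a round starts is assumed to satisfy $\alpha(\theta,\cdot)>0$ and $\theta^+\in\Pi$.
We write sums over answers; for models with densities, read them as integrals.

\paragraph{Notation.}
For $\delta,\delta'\in(0,1)$, put
\[
\ell:=\log(|\Pi|/\delta),\qquad \nu:=n^{-1/2},\qquad c_\delta:=\sqrt{2\ell},\qquad c_{\delta'}:=\sqrt{\log(1/\delta')/2}.
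\]
All proofs are in the appendix.

\section{Iterative Self-Improvement}\label{sec:ISI}

This section bounds the error after one round, and then puts the bound in a form that can be iterated.

\subsection{Single-Step Self-Improvement}

The following lemma is the only statistical estimate in the paper.

\begin{lemma}\label{lem:round}
With probability at least $1-\delta$, the output $\theta'$ of a round from $\theta$ on $p$ satisfies
\[
\E_{q\sim p}\big[\alpha(\theta,q)\,\big(1-\alpha(\theta',q)\big)\big]\le\frac{\ell}{n}.
\]
\end{lemma}

In words, the new model rarely fails where the old model succeeds.
The denominator is the full budget $n$, so there is no random sample size to control.

The lemma also gives the single-step theorem of \citet[Section~4.1]{liu2026}.
We record this for completeness; the main theorem does not use it.

\begin{corollary}\label{cor:m}
Modify a round by drawing $m$ independent answers per question and retaining the first accepted one, if there is one.
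Let $N$ be the number of retained pairs.
Suppose that $\operatorname{ess\,inf}_q\alpha(\theta,q)>0$, and set
\[
\alpha^{(m)}(q):=1-(1-\alpha(\theta,q))^m,\qquad
\kappa_m:=\frac{\E_{q\sim p}\,\alpha^{(m)}(q)}{\operatorname{ess\,inf}_q\alpha^{(m)}(q)} .
\]
Then, with probability at least $1-\delta$,
\[
V_p(\theta')\ \ge\ \tau\big(1-\kappa_m\min\{1,\ell/N\}\big)\ \ge\ \tau\big(1-\kappa_m\sqrt{2\ell/N}\big).
\]
The sequence $\kappa_m$ is non-increasing and tends to $1$.
\end{corollary}

\subsection{Multi-Step Self-Improvement}

From now on rewards are binary, so that $V_p(\theta)=\E_{q\sim p}\,\alpha(\theta,q)$.
Let $\Theta$ be the set of models in which post-training takes place; it contains the initial model and all iterates.

\begin{assumption}\label{ass:coupling}
There are $c\in(0,1)$ and $\gamma\ge0$ such that $\Pr_{q\sim p}[\alpha(\theta,q)<cV_p(\theta)]\le\gamma$ for each $\theta\in\Theta$ and each training distribution $p$.
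\end{assumption}

Put $b:=1-\gamma$, and for $x>c_{\delta'}\nu$ define
\[
\varphi(x):=\frac{c_\delta\nu}{c\sqrt{x-c_{\delta'}\nu}},\qquad F(x):=b-\varphi(x).
\]
The function $\varphi$ is positive, differentiable, strictly decreasing and strictly convex.

\begin{corollary}\label{cor:F}
Suppose that Assumption~\ref{ass:coupling} holds, that $\theta\in\Theta$, and that $V_p(\theta)\ge x>c_{\delta'}\nu$.
With probability at least $1-\delta$, a round from $\theta$ on $p$ gives $V_p(\theta')\ge F(x)$.
\end{corollary}

\section{Easy-to-Hard Curriculum for Self-Improvement}\label{sec:E2H}

We now describe the two schedules and state the theorem that compares them.

\subsection{Curriculum and Baseline}

\paragraph{Difficulty levels.}
Let $p_1,\dots,p_L$ be question distributions, where $L\ge2$, and let $p_0:=\frac1L\sum_{i=1}^Lp_i$.

\begin{assumption}\label{ass:difficulty}
There are $0<\beta'<\beta$ such that, for all $\theta\in\Theta$ and $1\le i<L$,
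\[
(1+1/i)^{\beta'}\le\frac{V_{p_i}(\theta)}{V_{p_{i+1}}(\theta)}\le(1+1/i)^{\beta}.
\]
\end{assumption}

Define
\[
a_0:=\frac{L}{\sum_{i=1}^L i^{-\beta'}},\qquad
a_t:=\Big(\frac{t}{t+1}\Big)^{\beta}\quad(1\le t<L),\qquad
a_L:=\frac1L\sum_{i=1}^L\Big(\frac Li\Big)^{\beta'}.
\]
Then $a_0,a_L>1$ and $2^{-\beta}=a_1<\dots<a_{L-1}<1$.

\paragraph{The two schedules.}
Both schedules start from $\hat\theta_0$ and run $L$ rounds.
The baseline uses $p_0$ in every round and produces $\hat\theta^{\mathrm B}_1,\dots,\hat\theta^{\mathrm B}_L$.
The curriculum uses $p_1,\dots,p_L$ in order and produces $\hat\theta^{\mathrm{E2H}}_1,\dots,\hat\theta^{\mathrm{E2H}}_L$.
Their lower bounds are built from the deterministic sequences
\[
x_0=y_0:=V_{p_0}(\hat\theta_0),\qquad
x_{t+1}:=F(x_t)\quad(t\ge0),\qquad
y_{t+1}:=F(a_ty_t)\quad(0\le t<L).
\]

\subsection{Main Results}

The next definition gives the conditions of \citet{liu2026} in terms of $\varphi$.
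Appendix~\ref{app:notation} checks that they are unchanged.

\begin{definition}\label{def:conditions}
The \emph{feasibility condition} is that $F(a_1x)=x$ has two solutions $x_-<x_+$, and that $x_0$ and $y_1$ both lie in $(x_-,x_+)$.
Given feasibility, set
\[
r:=-\varphi'(b),\qquad \rho:=-\varphi'(a_1y_1),\qquad \lambda:=\rho\,e^{-\beta/L},
\]
\[
S:=\varphi(b)\sum_{j=0}^{L-2}r^j,\qquad
U:=\frac{\varphi(a_1b)}{1-\lambda}+\rho^{L-1}L^{-\beta}\varphi(a_0x_0).
\]
As in the original paper, $U$ is defined only when its denominator $1-\lambda$ is positive.
The \emph{improvement condition} is
\[
\mathcal N:=a_LU-S-\tfrac12(a_L-1)b<0 .
\]
\end{definition}

\begin{theorem}[\citealp{liu2026}]\label{thm:main}
Suppose that Assumptions~\ref{ass:coupling} and~\ref{ass:difficulty} and the feasibility condition hold.

\noindent\textnormal{(i)} The sequences $(x_t)_{t\ge0}$ and $(y_t)_{0\le t\le L}$ are well defined and strictly increasing.
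Each of the bounds
\[
V_{p_0}(\hat\theta^{\mathrm B}_L)\ge x_L,\qquad
V_{p_0}(\hat\theta^{\mathrm{E2H}}_L)\ge a_Ly_L
\]
holds with probability at least $1-L\delta$.

\noindent\textnormal{(ii)} If the improvement condition also holds, then
\[
a_Ly_L-x_L>\tfrac12(a_L-1)(1-\gamma)>0 .
\]
\end{theorem}

\begin{remark}[The shorter proof gives more]\label{rmk:more}
The original argument has failure probability $L(\delta+\delta')$ for each schedule.
Here $\delta'$ is kept only so that $F$ is the original map.
Moreover, \eqref{eq:fast} shows that Corollary~\ref{cor:F} remains true with $\varphi(x)$ replaced by $\ell/(cnx)$ on $x>0$.
This function is also positive, differentiable, strictly decreasing and strictly convex, and the proof of the theorem uses nothing else about $\varphi$.
So the theorem also holds with this penalty of order $1/n$, when the sequences and conditions are formed from it.
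\end{remark}

\begin{remark}[The positive denominator is needed]\label{rmk:sign}
\citet{liu2026} state the positivity of denominators as a standing requirement in their Appendix~C.3, and they use $\lambda<1$ at the end of their proof of the theorem.
It cannot be dropped.
Appendix~\ref{app:sign} gives feasible parameter values with $\lambda>1$ for which the formula for $\mathcal N$ is negative, although $a_Ly_L<x_L$.
\end{remark}

\section{Conclusion}

The easy-to-hard theorem rests on two facts.
A model that often fails where its predecessor succeeds is unlikely to maximize the likelihood, and the resulting penalty is a decreasing convex function of the current reward.
The modeling assumptions are those of \citet{liu2026}.
As in their work, the theorem compares lower bounds and does not order the rewards that the two schedules actually attain.

\clearpage
\appendix
\section*{Appendix: Proofs}

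The complete proof of Theorem~\ref{thm:main} consists of Appendices~\ref{app:round}, \ref{app:F} and~\ref{app:main}.

\section{Notation and the Original Definitions}\label{app:notation}

We match our notation to Section~5.2 and Appendix~A.2 of \citet{liu2026}.

\paragraph{Lower bounds.}
Their maps are $H_t(x)=F(a_tx)$ and $G(x)=a_Lx$.
Hence $x_L=F^{\circ L}(x_0)$ and $a_Ly_L=(G\circ H_{L-1}\circ\dots\circ H_0)(x_0)$.
Their $\beta'$ and $\beta$ are the tightest exponents in Assumption~\ref{ass:difficulty}.

\paragraph{Feasibility.}
Their endpoints $x_\pm(2^{-\beta},\nu)$ are the values of $x=c_{\delta'}\nu/a_1+(b-c_{\delta'}\nu/a_1)z$ at the two roots $z\in(0,1)$ of
\[
z(1-z)^2=\frac{(a_1c_\delta\nu/c)^2}{(a_1b-c_{\delta'}\nu)^3}.
\]
In terms of $x$, this equation reads $(a_1x-c_{\delta'}\nu)(b-x)^2=(c_\delta\nu/c)^2$, which is $F(a_1x)=x$.
Their quantities $\mathcal M_1,\dots,\mathcal M_4$, all required to be negative, are $x_--x_0$, $x_0-x_+$, $x_--y_1$ and $y_1-x_+$.

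\paragraph{Improvement.}
Their formula for $\mathcal N$ results from ours by summing the geometric series in $S$ and substituting
\[
-\varphi'(x)=\frac{c_\delta\nu}{2c\,(x-c_{\delta'}\nu)^{3/2}},\qquad y_1=1-\gamma-\varphi(a_0x_0).
\]

\section{Proofs for Section~\ref{sec:ISI}}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

\begin{proof}
For $\eta\in\Pi$, let $\varepsilon(\eta):=\E_{q\sim p}[\alpha(\theta,q)(1-\alpha(\eta,q))]$ and
\[
R_\eta(q,a):=
\begin{cases}
\pi_\eta(a\mid q)/\pi_{\theta^+}(a\mid q) & \text{if $a$ is accepted},\\
1 & \text{otherwise}.
\end{cases}
\]
This is defined almost surely under $p(q)\pi_\theta(a\mid q)$.
On accepted answers, $\pi_\theta(a\mid q)=\alpha(\theta,q)\,\pi_{\theta^+}(a\mid q)$.
Summing over the support of $\pi_\theta(\cdot\mid q)$ therefore gives
\[
\E R_\eta\le\E_{q\sim p}\big[\alpha(\theta,q)\,\alpha(\eta,q)+1-\alpha(\theta,q)\big]=1-\varepsilon(\eta).
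\]
Since $\theta^+\in\Pi$, the round can return $\eta$ only if $\prod_{i=1}^nR_\eta(q_i,a_i)\ge1$.
By Markov's inequality and independence, this has probability at most $(1-\varepsilon(\eta))^n\le e^{-n\varepsilon(\eta)}$.
A union bound over those $\eta$ with $\varepsilon(\eta)>\ell/n$ gives $\Pr[\varepsilon(\theta')>\ell/n]\le|\Pi|e^{-\ell}=\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:m}}

\begin{proof}
The bounds are trivial if $N=0$, since $\kappa_m\ge1$.
Given $N\ge1$, the retained pairs are independent with law $\tilde p(q)\pi_{\theta^+}(a\mid q)$, where $\tilde p\propto p\,\alpha^{(m)}$.
They form a round of size $N$ from $\theta^+$ on $\tilde p$, and we have $\alpha(\theta^+,\cdot)=1$ and $(\theta^+)^+=\theta^+$.
By Lemma~\ref{lem:round}, with probability at least $1-\delta$,
\[
\E_{q\sim\tilde p}[1-\alpha(\theta',q)]\le\min\{1,\ell/N\}\le\sqrt{2\ell/N}.
\]
The bounds follow because $p\le\kappa_m\tilde p$ and $V_p(\theta')\ge\tau\,\E_{q\sim p}\,\alpha(\theta',q)$.

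Now let $u:=1-\alpha(\theta,q)$ and $v:=\operatorname{ess\,sup}u<1$.
If $v=0$, then $\kappa_m=1$.
Otherwise
\[
\kappa_m=\E\,\frac{1-u^m}{1-v^m}
=\E\left[\frac{1-u}{1-v}\cdot\frac{\sum_{j=0}^{m-1}v^j\,(u/v)^j}{\sum_{j=0}^{m-1}v^j}\right].
\]
The last fraction is a weighted average of the first $m$ terms of the non-increasing sequence $(u/v)^j$, so it is non-increasing in $m$.
Finally, $1\le\kappa_m\le(1-v^m)^{-1}\to1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:F}}\label{app:F}

\begin{proof}
Let $w:=\E_{q\sim p}[\alpha(\theta,q)(1-\alpha(\theta',q))]/V_p(\theta)$, which lies in $[0,1]$.
Outside a set of questions of mass at most $\gamma$, we have $\alpha(\theta,q)/(cV_p(\theta))\ge1$.
Together with Lemma~\ref{lem:round}, this shows that with probability at least $1-\delta$,
\begin{equation}\label{eq:fast}
1-V_p(\theta')\le\gamma+\frac wc\qquad\text{and}\qquad w\le\frac{\ell}{nx}.
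\end{equation}
On this event $w\le\sqrt w\le\sqrt{\ell/(nx)}\le c\,\varphi(x)$, so $V_p(\theta')\ge F(x)$.
\end{proof}

\section{Proofs for Section~\ref{sec:E2H}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Monotonicity.}
The function $F(a_1x)-x$ is strictly concave and vanishes at $x_\pm$, so it is positive at $x_0$ and at $y_1$.
Since $F$ is strictly increasing and $a_1<1<a_0$, we get
\[
x_0<F(a_1x_0)<x_1<y_1<F(a_1y_1)=y_2 .
\]
Now proceed by induction.
If $x_t>x_{t-1}$, then $x_{t+1}>x_t$.
If $y_t>y_{t-1}$ with $2\le t<L$, then $a_ty_t>a_{t-1}y_{t-1}$, and so $y_{t+1}>y_t$.
Each new argument of $F$ exceeds one already in its domain, so all terms are defined.

\medskip\noindent\emph{Reward bounds.}
On $\Theta$, Assumption~\ref{ass:difficulty} makes $i^{\beta'}V_{p_i}$ non-increasing for $1\le i\le L$.
Thus $(L/i)^{\beta'}V_{p_L}\le V_{p_i}\le i^{-\beta'}V_{p_1}$, and averaging over $i$ gives $a_LV_{p_L}\le V_{p_0}\le V_{p_1}/a_0$.
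Combining this with the upper bound in the assumption, we have
\begin{equation}\label{eq:transfer}
V_{p_{t+1}}\ge a_tV_{p_t}\quad(0\le t<L),\qquad V_{p_0}\ge a_LV_{p_L}.
\end{equation}
Suppose that $V_{p_t}(\hat\theta^{\mathrm{E2H}}_t)\ge y_t$, as is the case for $t=0$.
Then $V_{p_{t+1}}(\hat\theta^{\mathrm{E2H}}_t)\ge a_ty_t$ by \eqref{eq:transfer}.
Conditionally on the past, Corollary~\ref{cor:F} gives $V_{p_{t+1}}(\hat\theta^{\mathrm{E2H}}_{t+1})\ge y_{t+1}$ except with probability $\delta$.
With probability at least $1-L\delta$, all $L$ steps succeed, and then $V_{p_0}(\hat\theta^{\mathrm{E2H}}_L)\ge a_Ly_L$ by \eqref{eq:transfer}.
For the baseline, apply Corollary~\ref{cor:F} in the same way with $p=p_0$ and $x=x_t$.
This proves (i).

\medskip\noindent\emph{Comparison.}
The convex function $\varphi$ lies above its tangent at $b$, so
\[
b-x_{t+1}=\varphi(x_t)\ge\varphi(b)+r\,(b-x_t).
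\]
Starting from $b-x_1>0$ and applying this $L-1$ times gives $b-x_L\ge S$.

For the curriculum, let $d_t:=b-y_t$ and $K:=\varphi(a_1b)/(1-\lambda)>0$.
Fix $1\le t<L$.
Since $a_1\le a_t\le(1-1/L)^\beta\le e^{-\beta/L}$, we have
\[
\varphi(a_tb)\le\varphi(a_1b)=(1-\lambda)K\le(1-\rho a_t)K .
\]
Also $a_1y_1\le a_ty_t<a_tb$, and convexity gives $|\varphi'|\le\rho$ on $[a_1y_1,\infty)$.
Hence
\[
d_{t+1}=\varphi(a_ty_t)\le\varphi(a_tb)+\rho a_td_t\le K+\rho a_t\,(d_t-K).
\]
The factors $\rho a_t$ are positive, and $a_1\cdots a_{L-1}=L^{-\beta}$.
Chaining these bounds on $d_t-K$, with $d_1=\varphi(a_0x_0)$, gives
\[
d_L\le K+\rho^{L-1}L^{-\beta}(d_1-K)<U .
\]
Therefore
\[
a_Ly_L-x_L>a_L(b-U)-(b-S)=\tfrac12(a_L-1)b-\mathcal N .
\]
Since $\mathcal N<0$, $a_L>1$ and $b>x_+>0$, this proves (ii).
\end{proof}

\subsection{The Example in Remark~\ref{rmk:sign}}\label{app:sign}

Take $L=2$, $\gamma=0$, $2^{-\beta}=0.81$, $c_\delta\nu/c=1/10$ and $x_0=(7/60)^2$.
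Consider first the limiting values $\beta'=0$ and $c_{\delta'}\nu=0$, for which $a_0=a_L=1$ and $\varphi(x)=1/(10\sqrt x)$.
Then
\[
x_1=y_1=\tfrac17,\qquad F(a_1x_0)=\tfrac1{21}>x_0,\qquad
y_1<y_2=1-\tfrac{\sqrt7}{9}<1-\tfrac{\sqrt7}{10}=x_2 .
\]
The concave function $F(a_1x)-x$ is positive at $x_0$ and $y_1$, and negative near $0$ and at $1$.
So feasibility holds, while $a_Ly_L<x_L$.
On the other hand, $\rho=7^{3/2}/14.58\approx1.2703$ and $\lambda\approx1.0911$, so the formula for $\mathcal N$ gives
\[
\frac{1}{9(1-\lambda)}+0.81\cdot\frac67\,\rho-\frac1{10}\approx-0.44<0 .
\]
All of these inequalities are strict.
They therefore persist for small $\beta'>0$ and large $n$, with $c:=10c_\delta\nu\in(0,1)$.

\end{document}
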